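# A Least-Squares Proof of the Duality Theorem for Separably-infinite Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes, Gribik and Kortanek proved that a feasible separably-infinite program of finite value has a solvable dual with the same value, under three assumptions on the constraints. We give a short, self-contained proof that needs only two of them: the dual inequalities define a non-empty bounded set, and the moment cone of the primal inequalities is closed. If no dual solution reached the primal value, the residuals of one least-squares problem would yield a primal solution better than the infimum. The proof uses compactness and a vanishing derivative. No separation, bipolar, Farkas or minimax theorem is invoked.

**Key Words:** Separably-infinite Programming, Moment Cone, Duality, Least Squares.

## 1. Introduction

Certain problems of experimental design and economic equilibrium lead to linear programs that couple two semi-infinite systems. One has finitely many unknowns and infinitely many inequalities. The other has finitely many equations and infinitely many unknowns. Charnes, Gribik and Kortanek [3] named these programs separably-infinite and proved their basic duality theorem, Theorem 1 of the report. They applied the class to saddle value problems in [4], and Borwein and Kortanek [2] related it to Fenchel duality.

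The proof in [3] obtains one part of the dual solution from a separating hyperplane and the other from the bipolar theorem. Here a single minimization replaces both. We retain the boundedness assumption (A2) and the closedness assumption (A3) of [3], and do not need its assumption (A1).

The tools have precedents. Our Lemma 2 is a form of Gordan's theorem for cones. Ajayi, Gupte, Khademi and Schaefer [1, Lemma 2.6] state a version for closed cones and use it to derive conic duality from boundedness; theirs is the closest strategy known to us. Nesterov [8] proves another version by minimizing a barrier. Reading multipliers from the residuals of a quadratic penalty is a device of McShane [7] and, for Farkas' lemma, Dax [5]. Pouchol, Trélat and Zhang [9] use a function of the same form as ours. Homogenizing a pair of linear programs is classical [6]. Our contribution is to arrange these ideas into a direct proof for separably-infinite programs.

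## 2. The Primal Program

For any set $T$, let $R^{(T)}$ be the space of real functions on $T$ with finite support. Every sum over $T$ below is therefore finite. The data are two arbitrary index sets $S$ and $Q$, functions

$$u:S\to R^n,\qquad u_{n+1}:S\to R,\qquad v:Q\to R^m,\qquad v_{m+1}:Q\to R,$$

vectors $c\in R^n$ and $b\in R^m$, and an $m\times n$ matrix $A$.

**Program P:** Let $V_P$ be the infimum of

$$\varphi(x,\eta)=c^Tx-\sum_{r\in Q}v_{m+1}(r)\eta(r)$$

over $x\in R^n$ and $\eta\in R^{(Q)}$, subject to

$$u^T(t)x\ge u_{n+1}(t)\quad (t\in S),\qquad Ax+\sum_{r\in Q}v(r)\eta(r)=b,\qquad \eta\ge0. \tag{1}$$

## 3. Duality by Least Squares

**Program D:** Let $V_D$ be the supremum of

$$\psi(y,\lambda)=\sum_{t\in S}u_{n+1}(t)\lambda(t)-b^Ty$$

over $y\in R^m$ and $\lambda\in R^{(S)}$, subject to

$$v^T(r)y\ge v_{m+1}(r)\quad (r\in Q),\qquad \sum_{t\in S}u(t)\lambda(t)-A^Ty=c,\qquad \lambda\ge0. \tag{2}$$

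We first recall the duality inequality of [3].

**Lemma 1:** If $(x,\eta)$ satisfies (1) and $(y,\lambda)$ satisfies (2), then $\varphi(x,\eta)\ge\psi(y,\lambda)$.

**Proof:** Substituting for $b$ and $c$ from (1) and (2) gives

$$\varphi(x,\eta)-\psi(y,\lambda)=\sum_{t\in S}\lambda(t)\big[u^T(t)x-u_{n+1}(t)\big]+\sum_{r\in Q}\eta(r)\big[v^T(r)y-v_{m+1}(r)\big],$$

and every term is non-negative. //

Let $K_S\subseteq R^n$ and $K_Q\subseteq R^m$ be the solution sets of the inequalities on $x$ in (1) and on $y$ in (2). The moment cone $C_S\subseteq R^{n+1}$ consists of the finite non-negative combinations of $(0,1)$ and the vectors $(u(t),-u_{n+1}(t))$, $t\in S$. The cone $C_Q\subseteq R^{m+1}$ is generated in the same way by $(0,1)$ and the vectors $(v(r),-v_{m+1}(r))$, $r\in Q$. We keep the labels of [3] for our two assumptions.

- **(A2)** $K_Q$ is non-empty and bounded.
- **(A3)** $C_S$ is closed.

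The omitted assumption (A1) requires that $K_S$ be non-empty and bounded or that $u_{n+1}$ vanish identically.

In the next lemma, cones contain the origin, $|\cdot|$ is the Euclidean norm, and $a_-=\max(-a,0)$.

**Lemma 2:** Let $C\subseteq R^q$ be a closed convex cone, $N\subseteq R^p$ any convex cone, and $M$ a $q\times p$ matrix. Suppose that $z=0$ is the only solution of

$$Mz\in C,\qquad g^Tz\ge0\quad\text{for all } g\in N. \tag{3}$$

Then every $e\in R^p$ can be written as $e=M^T\xi+g$, where $g\in N$ and $\xi^Td\ge0$ for all $d\in C$.

**Proof:** The set $\Omega=\{(z,s)\in R^p\times C:\ |z|^2+|s|^2=1\}$ is compact. By hypothesis, at each of its points either $s\ne Mz$ or $g^Tz<0$ for some $g\in N$. These are open conditions, so finitely many $g_1,\dots,g_k\in N$ suffice for all of $\Omega$. Thus

$$f(z,s)=|s-Mz|^2+\sum_{i=1}^k\big((g_i^Tz)_-\big)^2$$

is positive on $\Omega$. By continuity and homogeneity, $f(z,s)\ge\mu(|z|^2+|s|^2)$ on $R^p\times C$ for some $\mu>0$. Hence $f(z,s)+2e^Tz$ attains its minimum on this closed set.

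Let $(z,s)$ be a minimizer and put $\xi=s-Mz$. The function $(a_-)^2$ has derivative $-2a_-$, so the vanishing of the gradient in $z$ reads

$$e=M^T\xi+\sum_{i=1}^k(g_i^Tz)_-\,g_i .$$

The sum belongs to $N$. For $d\in C$, the ray $s+\varepsilon d$, $\varepsilon\ge0$, stays in $C$. The derivative along it at $\varepsilon=0$, which is $2\xi^Td$, is therefore non-negative. //

**Theorem 1:** Assume (A2) and (A3). If Program P is feasible and $V_P$ is finite, then Program D is feasible, its supremum is attained, and $V_D=V_P$.

**Proof:** Take

$$C=C_S,\qquad N=C_Q,\qquad M=\begin{pmatrix}A^T&c\\-b^T&-V_P\end{pmatrix}.$$

With $z=(y,\sigma)$, system (3) becomes

$$\begin{pmatrix}A^Ty+\sigma c\\-b^Ty-\sigma V_P\end{pmatrix}\in C_S,\qquad v^T(r)y\ge\sigma v_{m+1}(r)\quad(r\in Q),\qquad \sigma\ge0. \tag{4}$$

*System (4) has a non-zero solution.* Suppose not. By (A3), Lemma 2 applies; take $e=(0,-1)$ and write $\xi=(x,\tau)$. Evaluate $\xi$ on the generators of $C_S$, and expand $g$ in the generators of $C_Q$. This gives a non-negative $\eta\in R^{(Q)}$ with

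$$\tau\ge0,\qquad u^T(t)x\ge\tau u_{n+1}(t)\quad(t\in S),$$

$$Ax+\sum_{r\in Q}v(r)\eta(r)=\tau b,\qquad \varphi(x,\eta)\le\tau V_P-1 .$$

Choose $(x_0,\eta_0)$ satisfying (1) with $\varphi(x_0,\eta_0)<V_P+1$. Then $(x+x_0,\ \eta+\eta_0)/(1+\tau)$ satisfies (1), and its value is less than

$$\frac{(\tau V_P-1)+(V_P+1)}{1+\tau}=V_P .$$

This contradicts the definition of $V_P$.

*A non-zero solution of (4) solves Program D.* If $\sigma=0$, then $y\neq0$, and the ray in direction $y$ from any point of $K_Q$ stays in $K_Q$, contrary to (A2). We may therefore scale to $\sigma=1$, so that $y\in K_Q$. By the definition of $C_S$, there is a non-negative $\lambda\in R^{(S)}$ with

$$A^Ty+c=\sum_{t\in S}u(t)\lambda(t),\qquad -b^Ty-V_P\ge-\sum_{t\in S}u_{n+1}(t)\lambda(t).$$

Thus $(y,\lambda)$ satisfies (2) and $\psi(y,\lambda)\ge V_P$. Lemma 1 gives $V_D\le V_P$, so $\psi(y,\lambda)=V_D=V_P$. //

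**Remark 1:** Written as a minimization, Program D has the form of Program P, with the two index sets exchanged, $b$ and $c$ exchanged, and $-A^T$ in place of $A$. Theorem 1 therefore has a symmetric counterpart. If $K_S$ is non-empty and bounded, $C_Q$ is closed, and Program D is feasible with finite value, then Program P attains its infimum and $V_P=V_D$.

## 4. Comparison with Earlier Arguments

The proof in [3] has four stages:

1. Separate $C_Q$ from the set of right-hand sides needed to improve on $V_P$.
2. Use (A2) to normalize the hyperplane, obtaining $y$ and a family of inequalities valid on $K_S$.
3. Convert these inequalities into membership in $C_S$. This is Lemma 2 of [3], which needs the bipolar theorem and a separate argument for each case of (A1).
4. Pass to the limit as the objective level rises to $V_P$.

Only the normalization survives here. We never exchange $C_S$ for the inequalities that describe it, so $\lambda$ comes directly from the definition of that cone. Adding $(x_0,\eta_0)$ treats $\tau=0$ and $\tau>0$ together, which removes the cases and (A1). Since $V_P$ is built into $M$, no limit is taken.

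One can also approach Theorem 1 through a minimax theorem, Fenchel duality, or conic duality as in [1]. The general theorem must then be imported and its hypotheses checked. Its conclusion must also be converted into finitely supported $\lambda$ and $\eta$, although $C_Q$ need not be closed. In Section 3 finite support is automatic, because the minimization involves only finitely many elements of $C_Q$.

These differences are the basis of our claim of simplicity. We have not compared our proof with the full text of [2], and we claim no priority for the removal of (A1).

**Remark 2:** A reader who grants the two textbook facts behind the proof in [3] can shorten Lemma 2 to three sentences. The facts are that a convex cone other than $R^p$ lies in a closed half-space whose boundary contains the origin, and that $C^{**}=C$ for a closed convex cone, where $C^*=\{\xi:\xi^Td\ge0\text{ for all }d\in C\}$ [10, Corollary 11.7.3 and Theorem 14.1].

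If the cone $N+M^TC^*$ is not $R^p$, some $z\ne0$ has non-negative inner product with all its elements. Then $g^Tz\ge0$ on $N$ and $Mz\in C^{**}=C$. This is a non-zero solution of (3), contrary to hypothesis.

## 5. Conclusion

When $K_Q$ is non-empty and bounded, $C_S$ is closed, and Program P is feasible with finite value, duality reduces to the homogeneous system (4). Any non-zero solution scales to a dual optimum. If there were none, a least-squares problem would produce a primal solution of value below $V_P$. This proves Theorem 1 of [3] in full, without its assumption (A1).

## REFERENCES

[1] T. Ajayi, A. Gupte, A. Khademi and A. J. Schaefer, "On Strong Duality, Theorems of the Alternative, and Projections in Conic Optimization," arXiv:2009.06550.

[2] J. M. Borwein and K. O. Kortanek, "Fenchel-duality and Separably-infinite Programs," Math. Operationsforsch. Statist. Ser. Optim. 14 (1983), 37–48.

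[3] A. Charnes, P. R. Gribik and K. O. Kortanek, "Separably-infinite Programs," Research Report CCS 334, Center for Cybernetic Studies, University of Texas at Austin, 1979; Z. Oper. Res. 24 (1980), 33–45. Our numbering refers to the report.

[4] A. Charnes, P. R. Gribik and K. O. Kortanek, "Polyextremal Principles and Separably-infinite Programs," Z. Oper. Res. 24 (1980), 211–234.

[5] A. Dax, "An Elementary Proof of Farkas' Lemma," SIAM Review 39 (1997), 503–507.

[6] A. J. Goldman and A. W. Tucker, "Theory of Linear Programming," in *Linear Inequalities and Related Systems*, H. W. Kuhn and A. W. Tucker (eds.), Princeton University Press, 1956, 53–97.

[7] E. J. McShane, "The Lagrange Multiplier Rule," Amer. Math. Monthly 80 (1973), 922–925.

[8] Yu. Nesterov, "Theorem of Alternative for Extended Homogeneous Linear System and its Application in Conic Optimization," arXiv:2603.21500.

[9] C. Pouchol, E. Trélat and C. Zhang, "Generalisation of Farkas' Lemma beyond Closedness: A Constructive Approach via Fenchel-Rockafellar Duality," arXiv:2603.11859.

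[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
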